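# How Large Must a Robust Moment Closure Be? Worst-Case Bounds for Controlled SEIV Epidemic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many statistics a robust moment closure must track to predict the stochastic Susceptible-Exposed-Infected-Vigilant (SEIV) process. We consider every closure that uses only the evolution equations of its statistics and inequalities valid for all probability laws. This class contains the Fréchet closure of Watkins, Nowzari and Pappas, and the linear and semidefinite moment hierarchies. The statistics may be arbitrary functions of the state, provided that the same ones serve all control actions. On directed networks with bounded degrees and rates, we show that the worst-case number of statistics per node needed for horizon $T$ is $\exp(\exp(\Theta(T)))$. On $n$-node networks with unrestricted rates, the worst-case number is $2^{\Theta(n)}$. Below the lower bounds, the certified interval can cover almost all of $[0,n]$. As an application, again with unrestricted rates, we show that a predictive controller tracking $m$ joint probabilities, even ones chosen separately for each action, can be forced to quarantine $\Omega(n/\log m)$ nodes at a state where no quarantine is needed.

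## I. Introduction

A predictive controller for a stochastic network epidemic has to bound the expected number of future infections without propagating a law on $4^n$ states. Watkins, Nowzari and Pappas [1] did this for the SEIV process with a *robust moment closure*. They applied the Fréchet inequalities to the first-moment equations, obtained $8n$ differential equations which bracket the true marginals, and used the upper bound to certify quarantine decisions. It is natural to ask how much could be gained by tracking more statistics, or better ones.

Prior work obtains rigorous closures in two ways. One uses correlation inequalities special to the model, as for SIS [2]. The other uses only moment equations and the positivity of probability. It includes the Fréchet bounds of [1], which follow earlier bounding systems [3], and hierarchies of linear and semidefinite programs for epidemics [4], jump diffusions [5], chemical kinetics [6], [7], and lattice processes [8]. These hierarchies tighten as their order grows and are often accurate in experiments. We know of no published lower bound on the size they require for network epidemics.

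*The primary contribution of this paper* is a set of unconditional lower bounds for the whole of the second approach. They count statistics and place no limit on their order, so passing from low-order moments to cluster probabilities, eigenfunctions or learned features does not avoid them.

- With bounded degrees and rates, a number of statistics per node doubly exponential in the horizon is sufficient (Theorem 1). It is also necessary if the statistics are shared by all actions (Theorem 2).
- With unrestricted rates, $2^{\Omega(n)}$ shared statistics are necessary (Theorem 3). The full master equation is therefore optimal up to the constant in the exponent.
- For joint probabilities and unrestricted rates, the failure persists when the statistics are chosen for each action, and it forces a large quarantine (Theorem 4).

The hard networks are directed and have heterogeneous rates, some of them zero.

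Several ideas are borrowed. Theorem 1 is a quantitative form of the standard locality argument for particle systems [9]. The duality between moment matching and one-sided approximation is familiar from pseudorandomness [10]. Hiding a moment-matching law on unknown coordinates comes from statistical query lower bounds [11], [12], and our reduction to a univariate polynomial parallels Razborov's treatment of set disjointness [13]. Interpolation at the squares follows Špalek [14], and mixtures of i.i.d. bits that share low moments but differ on OR appear in [15]. Lemma 5 is a variant of known facts about parities [16], [17]. The main work here is to make an epidemic generate such laws from a known initial state under one constant action. For Theorem 2, it must do so in logarithmic time and erase all other evidence of how the law was generated.

***Organization of Remainder:*** Section II defines the model and the class of closures. Section III treats the horizon, Section IV the number of nodes, and Section V the cost of quarantine. Section VI lists open questions.

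***Notation and Terminology:*** We write $[k]=\{1,\dots,k\}$ and $\mu f=\sum_x\mu(x)f(x)$. Inequalities between measures are pointwise. For binary vectors, $\langle x,y\rangle=\sum_i x_iy_i \bmod 2$.

## II. Model and Problem Statement

### A. The SEIV Model with Quarantine

We use the model of [1]. Each node of a directed $n$-node graph lies in a compartment from $\mathcal L=\{S,E,I,V\}$, and $\mathcal X=\mathcal L^n$. Node $i$ moves $E\to I$ at rate $\delta_i$, $I\to V$ at rate $\eta_i$, $V\to S$ at rate $\alpha_i$, and $S\to V$ at rate $\xi_i$. It moves $S\to E$ at rate $\beta_{ij}$ for each exposed in-neighbor $j$, and at rate $\gamma_{ij}$ for each infected one.

An action $a$ is a set of quarantined nodes, and its cost is $|a|$. It sets $\beta$ and $\gamma$ to zero on the edges leaving these nodes. The initial state $X(0)$ is known, and the action is constant on $[0,T]$. We write $Q_a$ for the generator and $\ell(X)$ for the number of exposed or infected nodes.

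### B. Robust Moment Closures

A *dictionary* is a finite set $\Phi$ of functions $\mathcal X\to\mathbb R$, called *statistics*.

**Definition 1 (Robust Closure).** A piecewise continuous path $(\nu_t)_{t\le T}$ of probability laws on $\mathcal X$ is *$\Phi$-consistent* under $a$ if
$$\nu_t\phi=\phi(X(0))+\int_0^t\nu_s(Q_a\phi)\,ds\qquad(\phi\in\Phi,\ t\le T).$$
Let $\underline\ell_\Phi(a,T)$ and $\overline\ell_\Phi(a,T)$ be the infimum and supremum of $\nu_T\ell$ over these paths. A *robust closure on $\Phi$* is any procedure whose output interval contains $[\underline\ell_\Phi(a,T),\overline\ell_\Phi(a,T)]$.

The true law is consistent, so the interval contains $\mathbb E_a\ell(X(T))$. The procedure may be nonlinear and may use unlimited computation. It may also use any number of auxiliary moments, since we count only the statistics whose evolution equations are imposed.

The closures of [1, Theorems 1–3] use only the first-moment equations, the Fréchet inequalities and normalization. They are thus robust closures on the $4n$ compartment indicators. The programs of [4]–[8] likewise impose moment equations and positivity conditions, so their SEIV versions satisfy Definition 1. Sampling methods and model-specific correlation inequalities fall outside it.

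### C. Problem Statement

We ask how large $\Phi$ must be for the interval to have width at most $\varepsilon n$ under every action. The dictionary may depend on the network, its rates, $X(0)$ and $T$. Except in Section V, it is shared by all actions, as in [1].

**Remark 1 (Some Restriction Is Necessary).** For a single action, take $\Phi=\{Q_a^j\ell:0\le j<m\}$. Taylor's formula gives width at most $2n(\|Q_a\|_\infty T)^m/m!$. For bounded degrees and rates, $m=O(nT+\log(1/\varepsilon))$ then suffices. This dictionary only moves the computation into the evaluation of its statistics, but it shows that our bounds cannot extend to statistics that are both arbitrary and action-dependent.

## III. Closure Size and the Prediction Horizon

### A. Matching Upper and Lower Bounds

**Theorem 1 (Doubly Exponential Size Suffices).** *Suppose all in-degrees are at most $\Delta$ and all rates lie in $[0,1]$. Let $0<\varepsilon<1$ and $k=\lceil e^{2\Delta T}\ln(1/\varepsilon)\rceil$. There is a dictionary of at most $n2^{(\Delta+2)k}$ indicators, each depending on at most $k$ nodes, with a linear robust closure of width at most $\varepsilon n$ for every action and initial state.*

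**Proof:** See Appendix A. □

Our main result is that no choice of shared statistics removes either exponential.

**Theorem 2 (Doubly Exponential Size Is Necessary).** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $T$, with $\varepsilon=e^{-cT}$. There are a network with $n\le e^T$ nodes, in- and out-degrees at most three and rates in $[0,1]$, an initial state, and a nonempty set $\mathcal A_0$ of actions such that:*

1. *$\mathbb E_a\ell(X(T))\le\varepsilon n$ for every $a\in\mathcal A_0$;*
2. *for every dictionary with $|\Phi|\le\exp(e^{cT})$, we have $\overline\ell_\Phi(a,T)\ge(1-\varepsilon)n$ for all but an $\varepsilon$ fraction of the $a\in\mathcal A_0$.*

Thus an outbreak is very unlikely, but the closure cannot exclude that nearly everyone is infected with probability nearly one.

The functions of at most $k$ nodes are spanned by at most $(5n)^k$ indicators. Theorem 2 therefore covers all closures of order $k\le e^{cT/2}$, even if their statistics are selected for each action. Together with Theorem 1, this shows that the worst-case useful horizon at order $k$ is $\Theta(\log k)$ for bounded degrees and rates.

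### B. Constructing Consistent Paths

Say that two laws *agree on $\Phi$* if they give each statistic the same expectation.

**Lemma 1 (Splicing).** *Let $0<\tau<T$, and let $\nu$ agree on $\Phi$ with the law of $X(\tau)$ under $a$. Then*
$$\underline\ell_\Phi(a,T)\le\sum_x\nu(x)\,\mathbb E_a[\ell(X(T))\mid X(\tau)=x]\le\overline\ell_\Phi(a,T).$$

**Proof:** Follow the true law before $\tau$, and put $\nu_t=\nu e^{(t-\tau)Q_a}$ for $t\ge\tau$. Both pieces solve the forward equation, and $\nu_t\phi$ is continuous at $\tau$ for each $\phi\in\Phi$. The path is therefore consistent. □

Splicing requires exact agreement, and the statistics may have arbitrarily large ranges. The next lemma obtains it from approximate agreement on bounded functions. Let $\operatorname{val}_\Phi(\mu,u)$ be the maximum of $\nu u$ over probability laws $\nu$ which agree with $\mu$ on $\Phi$.

**Lemma 2 (From Approximate to Exact Agreement).** *Let $\Omega$ be finite, and let $y$ be uniform on a finite set. On $\Omega$, let $\mu_y$ be probability laws, $\nu_y$ and $\mu^*\ne0$ nonnegative measures, $\sigma_y$ signed measures, and $u_y$ functions with values in $[0,1]$. Suppose that for some $\kappa,\varrho>0$:*

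- *(a) $\sigma_y\le\mu_y$ and $\kappa\mu^*\le\mu_y$ for all $y$;*
- *(b) $\mathbb E_y|\nu_yf-\sigma_yf|\le\varrho\|f\|_\infty$ for all $f$;*
- *(c) $\mathbb E_y\nu_y(Z)\le2\sqrt{\mu^*(Z)}$ for all $Z\subseteq\Omega$.*

*Then, for every set $\Phi$ of at most $m$ functions and every $\zeta>0$,*
$$\mathbb E_y\operatorname{val}_\Phi(\mu_y,u_y)\ge\mathbb E_y\nu_yu_y-2\sqrt\zeta-\frac{(m+1)^2\varrho}{\kappa\zeta}.$$

**Proof:** See Appendix B. □

### C. A Hard Network

Fix a large integer $h$, and set
$$J=2^h,\quad N=J^{16},\quad w=2J^{-2},\quad t_0=200h,\quad t_1=30t_0,\quad \tau=600t_0.$$
All nodes have $\alpha=0$ and $\delta=1$, and all edges have $\beta=0$. There are three types of node.

- A *conduit* has $\eta=\xi=0$, and $\gamma=1$ on its outgoing edges.
- A *$p$-relay*, for $0<p\le1/2$, has $\xi=0$, $\eta=1-p$, and a single outgoing edge with $\gamma=p$.
- A *shutter* is a $\frac12$-relay modified to have $\xi=1/400$.

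Every tree below is a complete binary tree of conduits. Nodes start susceptible unless stated otherwise.

*1) Sources.* There are $J+2$ sources, indexed by $j\in[J]\cup\{\mathsf{dec},\mathsf{ref}\}$. Each has an initially infected *trigger*, which feeds the root of an out-tree with $N$ leaves. The trigger of $\mathsf{dec}$ is a conduit, and the other triggers are $w$-relays. Leaf $i$ feeds a $p_j$-relay, denoted $(j,i)$, where
$$p_j=j^2J^{-12}\ \ (j\in[J]),\qquad p_{\mathsf{dec}}=\tfrac12,\qquad p_{\mathsf{ref}}=\tfrac14 .$$

*2) Collectors.* For each $i\in[N]$, the relays $(1,i),\dots,(J,i)$ feed, in this order, the leaves of an in-tree. Its root and the relays $(\mathsf{dec},i)$ and $(\mathsf{ref},i)$ feed shutter $i$.

*3) Lanes.* Shutter $i$ feeds *lane $i$*, a path of $2\tau$ conduits. The last of these is *gate $i$*.

*4) Population.* The gates feed the leaves of an in-tree. Its root feeds an out-tree with $J^{18}$ leaves, called the *population*.

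*5) Eraser.* A path of $t_1$ conduits, called the *fuse*, has its first node infected. It feeds an out-tree with $8JN$ leaves. Each node of the trees in 1) and 2) is fed by its own leaf of this tree.

Degrees are at most three and rates lie in $[0,1]$. We have $n=2J^{18}+O(J^{17})$, and only $O(J^{17})$ nodes lie outside the population.

For $y\in\{0,1\}^N$, the action $a_y$ quarantines gate $i$ if $y_i=1$, and relay $(\mathsf{dec},i)$ if $y_i=0$. In the latter case we call lane $i$ *open*. Let $\mathcal A_0$ be the set of these actions, let $y$ be uniform, and let $\mu_y$ be the law of $X(\tau)$ under $a_y$.

The sources in $[J]$ fire rarely, with widely varying intensities. The decoy source hides their signals among harmless ones, and the eraser removes the record of which source fired. The reference source supplies the common part $\mu^*$ of Lemma 2. We will show that a closure cannot distinguish these rare signals from a weak signal of intensity $p_\star=J^{-14}$ that is almost always present.

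Call a state *quiet* if:

- the eraser, the decoy trigger and the trees in 1) and 2) are infected;
- all relays, including shutters and the other triggers, are vigilant;
- the trees in 4) are susceptible;
- lane $i$ has made its first $k_i\le4\tau$ transitions (first node exposed, first node infected, second node exposed, and so on).

We identify a quiet state with its vector $k\in\mathbb Z_{\ge0}^N$.

**Lemma 3 (Outbreak Probabilities).** *Let $T\ge10\tau$. Under every $a_y$, we have $\mathbb E\,\ell(X(T))=O(n/J)$. Started at time $\tau$ from a quiet state with $k_i\ge1$ on some open lane, the process has $\mathbb E\,\ell(X(T))\ge(1-O(1/J))n$.*

**Proof:** See Appendix C. □

**Lemma 4 (Law at the Splicing Time).** *There are a number $q\in[1-O(1/J),1]$ and complex measures $M_{y,z}$ on $\mathbb Z_{\ge0}^N$, polynomial in $z\in\mathbb C$ and probability laws for $z\in[0,1]$, with the following properties. Write $\bar M=\mathbb E_yM_{y,0}$.*

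1. *On the quiet states, $\mu_y\ge q\big(M_{y,0}+w\sum_{j\in[J]}M_{y,p_j}\big)$ and $\mu_y\ge qwe^{-t_1}\bar M$.*
2. *If $y$ is uniform and $k\sim M_{y,p_\star}$, then with probability $1-O(1/J)$ the vector $k$ is quiet and $k_i\ge1$ on some open lane.*
3. *For every bounded real $f$ and $|z|\le z_0:=J^{-9}/8$,*
$$\big(\mathbb E_y|M_{y,z}f|^2\big)^{1/2}\le2\,\big(\bar M(f^2)\big)^{1/2}.$$

**Proof:** See Appendix D. □

### D. Proof of Theorem 2

Choose the largest $h$ with $10\tau\le T$. Then $J=e^{\Theta(T)}$ and $n\le e^T$. Part 1 follows from Lemma 3. For part 2, we verify the hypotheses of Lemma 2 by interpolation.

Put $p_0=0$. Let $\Lambda_0,\dots,\Lambda_J$ be the Lagrange weights for which $P(p_\star)=\sum_j\Lambda_jP(p_j)$ whenever $\deg P\le J$. With $s=J^{-2}$, we have $\Lambda_0=\prod_{l\in[J]}(1-s/l^2)\in[0,1]$. For $j\ge1$,
$$|\Lambda_j|=\frac{s}{j^2}\prod_{l\in[J]\setminus\{j\}}\frac{l^2-s}{|l^2-j^2|}\le\frac{s}{j^2}\cdot\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le w. \tag{1}$$
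In particular, $\sum_j|\Lambda_j|\le2$.

Define measures on $\mathcal X$ by restricting the following to the quiet states:
$$\nu_y=qM_{y,p_\star},\qquad\sigma_y=q\sum_{j=0}^J\Lambda_jM_{y,p_j},\qquad\mu^*=\bar M .$$
Hypothesis (a) follows from (1) and Lemma 4(1), with $\kappa=qwe^{-t_1}=J^{-O(1)}$. Hypothesis (c) is Lemma 4(3) applied to the indicator of the quiet states in $Z$.

For (b), let $\|f\|_\infty\le1$. Restrict $f$ to the quiet states and extend it by zero to $\mathbb Z_{\ge0}^N$. The map $F(z)=(M_{y,z}f)_y$ is a polynomial with values in $L^2(\{0,1\}^N)$. By Lemma 4(3), its norm is at most $2$ for $|z|\le z_0$.

By Cauchy's estimates, the $d$th coefficient of $F$ has norm at most $2z_0^{-d}$. Truncating $F$ at degree $J$ therefore changes it by at most $2^{1-J}$ on $|z|\le z_0/2$. This disc contains $p_\star,p_0,\dots,p_J$, because $p_J=J^{-10}$ and $J\ge16$. Interpolation is exact for the truncation, so
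$$\Big\|F(p_\star)-\sum_j\Lambda_jF(p_j)\Big\|\le6\cdot2^{-J}.$$
Thus (b) holds with $\varrho=6\cdot2^{-J}$.

Let $u_y(x)=\mathbb E_{a_y}[\ell(X(T))\mid X(\tau)=x]/n$. Lemmas 3 and 4(2) give $\mathbb E_y\nu_yu_y\ge1-O(1/J)$. Apply Lemma 2 with $\zeta=J^{-2}$, and then Lemma 1. For $|\Phi|\le2^{J/4}$, we obtain
$$\mathbb E_y\,\overline\ell_\Phi(a_y,T)/n\ge1-O(1/J)-2^{-J/2}J^{O(1)}=1-O(1/J).$$
Since $\overline\ell_\Phi\le n$, Markov's inequality bounds the fraction of actions with $\overline\ell_\Phi<(1-\varepsilon)n$ by $O(1/(J\varepsilon))$. Choosing $c$ so that $e^{cT}\le J^{1/3}$ for all large $T$ completes the proof. □

## IV. Closure Size and the Number of Nodes

The indicators of all $4^n$ states give an exact closure. When rates may be large, a substantially smaller dictionary gives almost no information.

**Theorem 3 (Exponential Size Is Necessary).** *For each $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $T>0$. There are an $n$-node network, with no bound imposed on its rates or degrees, and an initial state such that every dictionary with $|\Phi|\le2^{cn}$ has an action $a$ with*
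$$\underline\ell_\Phi(a,T)\le\varepsilon n\qquad\text{and}\qquad\overline\ell_\Phi(a,T)\ge(1-\varepsilon)n.$$

### A. An Epidemic That Computes Parity

Fix integers $N$ and $B$. All limits in this subsection are taken as $K\to\infty$. Unless stated otherwise, a node starts susceptible and has $\alpha=\xi=0$, $\delta=K^6$, $\eta=2K^6$, and outgoing rates $\beta=0$, $\gamma=K^7$.

A *coin* has four nodes, with edges $e\to f$, $f\to g_0$ and $f\to g_1$. Node $e$ starts infected and has $\eta=\gamma=K^5$. Node $g_0$ has $\xi=K^4$. Node $g_1$ starts vigilant and has $\alpha=K^4$. A single *timer* starts exposed, has $\delta=K^3$, and feeds node $f$ of every coin.

A *junction* starts vigilant and has $\alpha=K^2$. Take junctions $(i,b)$ for $0\le i\le N$ and $b\in\{0,1\}$. For each $i\in[N]$ and $b,u,v\in\{0,1\}$, add a path with three new nodes:
$$(i-1,b)\to\text{left switch}\to\text{junction}\to\text{right switch}\to(i,b\oplus uv).$$
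Layer $i$ has a coin, whose node $g_d$ feeds the left switches of that layer with $u\ne d$.

A *starter* begins exposed, has $\delta=K$, and feeds $(0,0)$. The junction $(N,1)$ feeds $B$ *population* nodes. These have no outgoing edges, and their rates $\delta,\eta$ do not depend on $K$. For $y\in\{0,1\}^N$, the action $a_y$ quarantines the right switches of layer $i$ with $v\ne y_i$.

The graph is fixed and acyclic, and successive rate scales differ by a factor $K$. Hence, with probability tending to one, the following stages occur in order.

1. By time $K^{-9/2}$, each $e$ has recovered. Independently for each coin, with probability $1/2$, it has first exposed $f$. In that case $f$ exposes $g_0$ but not the vigilant $g_1$, and becomes permanently vigilant.
2. By time $K^{-7/2}$, every $g_0$ is vigilant and every $g_1$ is susceptible.
3. By time $K^{-5/2}$, the timer has exposed the remaining nodes $f$, and each has exposed its $g_1$. So exactly one of $g_0,g_1$ has been exposed in coin $i$. Call its index $x_i$. The left switches with $u\ne x_i$ have been infected and are permanently vigilant. They have exposed nothing, because all junctions are still vigilant.
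4. At time $\tau:=K^{-3/2}$, all junctions and all nodes $g_1$ are susceptible. The timer and all nodes $e,f,g_0$ are vigilant, and the starter is still exposed. The state is a one-to-one function of $x$.
5. By time $K^{-1/2}$, the infection has traveled from the starter along the unique usable route. It reaches $(N,1)$, and exposes the population, exactly when $\langle x,y\rangle=1$. No other node remains exposed or infected.

Identify the state in stage 4 with $x$. Let $s$ be the probability that a population node exposed at time $0$ is exposed or infected at time $T$. We have shown that
$$\operatorname{Law}(X(\tau))\to\mathrm{Unif}\{0,1\}^N,\qquad\mathbb E_{a_y}[\ell(X(T))\mid X(\tau)=x]\to sB\langle x,y\rangle. \tag{2}$$
There are finitely many pairs $(x,y)$, so the convergence is uniform in them.

### B. Proof of Theorem 3

**Lemma 5 (Hidden Parities).** *Let $\mathrm U$ be uniform on $\{0,1\}^N$, and let $\Phi$ contain at most $2^{N/8}-1$ functions on this set. For $b\in\{0,1\}$ and uniform $y$,*
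$$\mathbb E_y\operatorname{val}_\Phi\big(\mathrm U,\mathbf 1\{\langle\cdot,y\rangle=b\}\big)\ge1-4\cdot2^{-N/16}.$$

**Proof:** Let $u_y$ be the displayed indicator. In Lemma 2, take $\mu_y=\sigma_y=\mu^*=\mathrm U$, $\kappa=1$ and $\nu_y=2u_y\mathrm U$. Up to sign, $\nu_yf-\mathrm Uf$ is the Fourier coefficient $\hat f(y)$. Parseval's identity gives (b) with $\varrho=2^{-N/2}$, and (c) follows from $\nu_y\le2\mathrm U$. Finally, $\nu_yu_y=1$ for $y\ne0$. Take $\zeta=2^{-N/8}$. □

To prove the theorem, put $N=\lfloor\varepsilon n/100\rfloor$. At most $30N+4$ nodes lie outside the population, so we may take $B\ge(1-\varepsilon/2)n$. Give the population $\delta=1$ and $\eta=0$, so that $s=1$.

Choose $K$ so large that $\tau<T$, that the law of $X(\tau)$ dominates $(1-\varepsilon/4)\mathrm U$ under every $a_y$, and that the conditional expectations in (2) are within $1$ of their limits. This choice does not depend on $\Phi$.

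For small $c$, Lemma 5 applies to the restriction of $\Phi$ to the states $x$. Adding its two cases, we find a $y$ for which both values are at least $1-8\cdot2^{-N/16}$. In the law of $X(\tau)$, replace the component $(1-\varepsilon/4)\mathrm U$ by the same multiple of a maximizing law. This preserves agreement on $\Phi$. By Lemma 1, the cases $b=1$ and $b=0$ give
$$\overline\ell_\Phi\ge(1-3\varepsilon/4-o(1))n,\qquad\underline\ell_\Phi\le(\varepsilon/4+o(1))n,$$
where $o(1)$ refers to $n\to\infty$. □

## V. Application: The Cost of Certified Quarantine

The controller of [1] seeks a cheap action subject to the stability constraint
$$\mathbb E_a\ell(X(\Delta t))\le e^{-r\Delta t}\ell(X(0)). \tag{3}$$
A closure *certifies* $a$ if its upper bound is at most the right side of (3). By [1, Theorem 6], quarantining all exposed and infected nodes satisfies (3) provided that, for all $i$, we have $\delta_i\neq\eta_i$, $r<\min\{\delta_i,\eta_i\}$, and
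$$\frac{\ln\max\{\delta_i,\eta_i\}-\ln|\eta_i-\delta_i|}{\min\{\delta_i,\eta_i\}-r}\le\Delta t. \tag{4}$$

We now let the dictionary depend on the action, but require *product statistics* $\phi(X)=\prod_i\phi_i(X_i)$. These include the indicator of any assignment of compartments to any set of nodes, and hence joint probabilities of every order.

**Theorem 4 (Quarantine Forced by Certification).** *Fix $r,\Delta t>0$. There is $c>0$ such that the following holds whenever $2\le m\le2^{cn}$. There are an $n$-node network, satisfying the above conditions of [1, Theorem 6] but with no bound on its rates or degrees, and an initial state such that:*

1. *the empty quarantine satisfies (3);*
2. *if a robust closure on at most $m$ product statistics certifies $a$, then $|a|\ge cn/\log m$, even if the statistics are chosen knowing $a$.*

**Proof:** We build many disjoint copies of the parity network, in each of which the epidemic itself generates $y$.

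Take $N=\max\{N_0,8\lceil\log_2(m+1)\rceil\}$, where $N_0$ is a large constant depending on $r$ and $\Delta t$. Give each layer a second coin, which disables the right switches in the same way that the first disables the left switches. The analysis of Section IV-A then gives (2) under the empty action, with $T=\Delta t$ and with the pair $(x,y)$ uniform.

Give the population $\delta=r+1/\Delta t$ and $\eta=2\delta$. Then $s>0$ depends only on $r$ and $\Delta t$. At every node, $\delta$ and $\eta$ differ by a factor of at least two, so (4) and its accompanying conditions hold for large $K$.

A copy starts with $2N+2$ exposed or infected nodes. Choose an integer $B=\Theta(N)$ with
$$0.55\,sB\le e^{-r\Delta t}(2N+2)\le0.66\,sB. \tag{5}$$
Each copy has $O(N)$ nodes. For small $c$, we can fit $R=\Omega(n/\log m)$ copies into $n$ nodes, with $R\geq1$, and pad with isolated susceptible nodes. Since $\Pr(\langle x,y\rangle=1)<1/2$, part 1 follows from (2) and (5) for large $K$.

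Fix $K$ so large that, in addition, the law of a copy at time $\tau$ dominates $0.99$ times the uniform law on pairs, and the conditional expectation in (2) is at least $0.99\,sB$ when $\langle x,y\rangle=1$.

Now fix $a$ and $\Phi$, and consider a copy with no quarantined node. In the state $(x,y)$, the compartment of each node depends on $x$ alone or on $y$ alone. The factor of each $\phi\in\Phi$ belonging to this copy therefore has the form $f_\phi(x)g_\phi(y)$.

Apply Lemma 5 to the functions $f_\phi$. It gives laws $\lambda_y$ with $\lambda_yf_\phi=\mathrm Uf_\phi$ for all $y$ and $\phi$, and with $\mathbb E_y\lambda_y\{x:\langle x,y\rangle=1\}\ge0.9$. The joint law $2^{-N}\lambda_y(x)$ agrees with the uniform law on every product $f_\phi g_\phi$. Substitute it for the uniform component of weight $0.99$. The expected contribution of this copy to $\ell(X(\Delta t))$ becomes at least $0.99\cdot0.9\cdot0.99\,sB>0.88\,sB$.

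Make this substitution independently in every copy with no quarantined node. Both the law and each statistic factor over the copies, so agreement on $\Phi$ is preserved. If $|a|\le R/4$, Lemma 1 and (5) give
$$\overline\ell_\Phi(a,\Delta t)>\tfrac34R\cdot0.88\,sB=0.66\,sBR\ge e^{-r\Delta t}\ell(X(0)),$$
so $a$ is not certified. □

For polynomially many product statistics, the controller thus uses $\Omega(n/\log n)$ quarantine beds at a state where the exact problem uses none. The loss is caused by the closure, so it remains when the integer program of [1] is solved to optimality.

## VI. Summary and Future Work

We have determined, up to constants in the exponents, the worst-case size of an accurate robust closure with shared statistics. It is doubly exponential in the horizon for bounded degrees and rates, and exponential in the number of nodes for unrestricted rates. In this sense, the conservatism of the Fréchet closure cannot be removed by enlarging it moderately. A general improvement has to use other information, such as samples, correlation inequalities, or action-specific statistics that are not products.

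Our constant $c$ in Theorem 2 is very small, and the sharp constant remains open. We also do not know whether the doubly exponential bound persists on undirected networks with identical positive rates. It would be useful to identify classes of contact networks on which small robust closures are provably accurate.

## Appendix

### A. Proof of Theorem 1

Drive the process by Poisson clocks, one for each rate parameter. Clock $e$ has rate $r_e$ and updates a node $i(e)$. For a set $W\ni i(e)$, let $W_e$ be $W$ together with the transmitting neighbor if $e$ is a contact clock, and let $W_e=W$ otherwise. The configuration on $W$ after $e$ rings is a function of the previous configuration on $W_e$. Let $H_{W,e}$ be the push-forward of measures by this function.

Let $\mathcal W$ consist of the sets of at most $k$ nodes obtained from a singleton by repeatedly adding an in-neighbor of a member. Such a set is determined by its starting node and at most $\Delta k$ inclusion bits in a breadth-first search. Thus $|\mathcal W|\le n2^{\Delta k}$. Let $\Phi$ contain the indicators of the at most $4^k$ configurations on each $W\in\mathcal W$.

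The marginals $z_W$ of any consistent path satisfy, almost everywhere,
$$\dot z_W=\sum_{e:\,i(e)\in W}r_e\,(H_{W,e}z_{W_e}-z_W),\qquad W\in\mathcal W.$$
Let $\underline z$ solve this system with the same initial data, but with $\underline z_W\equiv0$ for $|W|=k+1$. The system has nonnegative off-diagonal coefficients, and we have dropped a nonnegative input. Hence $0\le\underline z\le z$.

The masses $Y_W=\underline z_W(\mathcal L^W)$ satisfy $\dot Y_W=\sum_er_e(Y_{W_e}-Y_W)$ and $Y_W(0)=1$. This is the backward equation of the chain $W\to W_e$, killed on reaching size $k+1$. The size of this chain increases by one at rate at most $2\Delta|W|$. Comparison with a Yule process, whose size at time $T$ is geometric, gives
$$1-Y_{\{i\}}(T)\le(1-e^{-2\Delta T})^k\le\varepsilon.$$
Therefore $\nu_T\ell$ lies between $\sum_i\underline z_{\{i\}}(\{E,I\})$, evaluated at $T$, and this sum plus $\varepsilon n$. □

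### B. Proof of Lemma 2

Let $\mathcal S=\operatorname{span}(\Phi\cup\{1\})$. By linear programming duality, there is $g_y\in\mathcal S$ with
$$g_y\ge u_y\ge0,\qquad\mu_yg_y=\operatorname{val}_\Phi(\mu_y,u_y)\le1.$$
By (a), $\mu^*|g_y|\le1/\kappa$.

Auerbach's lemma [18] states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the restriction of $\mathcal S$ to $\operatorname{supp}\mu^*$, with the $L^1(\mu^*)$ norm. We obtain $v_1,\dots,v_d$, with $d\le m+1$ and $\mu^*|v_j|=1$, such that on this support
$$g_y=\sum_jc_{yj}v_j,\qquad|c_{yj}|\le1/\kappa.$$

Let $\Gamma=\{x\in\operatorname{supp}\mu^*:\sum_j|v_j(x)|\le d/\zeta\}$. Markov's inequality gives $\mu^*(\Gamma^c)\le\zeta$. Since $g_y\ge u_y\geq0$, $u_y\le1$ and $\sigma_y\le\mu_y$,
$$\mu_yg_y\ge\sigma_y(g_y\mathbf 1_\Gamma)\ge\nu_yu_y-\nu_y(\Gamma^c)-\frac1\kappa\sum_{j=1}^d\big|(\nu_y-\sigma_y)(v_j\mathbf 1_\Gamma)\big|.$$
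The functions $v_j\mathbf 1_\Gamma$ do not depend on $y$ and are bounded by $d/\zeta$. Average over $y$, and apply (b) and (c). □

### C. Timing Estimates and Proof of Lemma 3

No node returns to $S$, so only the first contact along an edge matters. We may therefore construct the process from the following independent variables.

- Each node has an $\mathrm{Exp}(1)$ latent period.
- Each edge leaving a conduit has an $\mathrm{Exp}(1)$ delay.
- Each $p$-relay has an $\mathrm{Exp}(1)$ delay, a coin with success probability $p$, and an $\mathrm{Exp}(1-p)$ residual time. Once infected, it waits for the delay. On failure it then recovers. On success it transmits, and recovers after the residual time.
- Shutter $i$ also has an $\mathrm{Exp}(1/400)$ time $v_i$, at which it becomes vigilant if it is still susceptible.

Quarantine discards transmissions. Note that the law of a relay's delay does not depend on $p$.

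Call a directed path *short* if it avoids the lanes and the fuse. Its *length* is the sum of its latent periods and delays, including the last node's delay if that node is a shutter. A short path has at most $40h$ nodes. Out-degrees are at most two, so there are at most $n2^{40h}\le2^{59h}$ short paths. Each length is a sum of at most $80h$ unit exponentials, and exceeds $t_0$ with probability at most $2^{80h}e^{-t_0/2}$. Hence
$$\Pr(\text{some short path is longer than }t_0)\le2^{139h}e^{-100h}\le1/J. \tag{6}$$

Let $\theta_{ji}$ be the time at which the infection from trigger $j$ would reach shutter $i$ along its unique path, if all coins succeeded and nothing interfered. Let $s_i$ be the latent period plus the delay of shutter $i$. Let $G$ be the intersection of four independent events:

- (G1) $\theta_{ji}+s_i\le t_0$ for all $j,i$;
- (G2) all residual times are at most $t_0$;
- (G3) the whole eraser is infected by time $5t_1$, and its first contact along each edge to the other trees occurs in $(t_1,5t_1]$;
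- (G4) $v_i\le t_1$ for all $i$.

These events are independent of the coins and of the lane variables.

Event (G1) is controlled by (6), and (G2) fails with probability at most $ne^{-t_0/2}$. The passage time of the fuse is a sum of $2t_1-1$ unit exponentials. By Chernoff bounds, it lies in $(t_1,4t_1]$ with probability $1-O(1/J)$, which with (6) controls (G3). Event (G4) fails with probability at most $Ne^{-15h}\le1/J$. Thus $\Pr(G)=1-O(1/J)$. We also record that
$$\Pr(v_i>t_0\mid v_i\le t_1)\ge e^{-h/2}-e^{-15h}\ge1/J. \tag{7}$$

With probability $1-O(1/J)$, the event $G$ holds and all $J+1$ trigger coins fail. The shutter of an open lane then receives no contact before it becomes vigilant. The other lanes end in quarantined gates, so the population is never reached. This proves the first claim of Lemma 3.

If instead $k_i\ge1$ on an open lane at time $\tau$, the infection leaves that lane after at most $4\tau$ further unit exponential steps. These take at most $8\tau$ with probability $1-O(1/J)$. By (6), the whole population is then infected by time $9\tau+t_0\le T$, except with probability $1/J$. Conduits never recover, which proves the second claim. □

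### D. Proof of Lemma 4

*Definition of the measures.* Let $\omega=(\theta_{\mathsf{dec},i},\theta_{1i},s_i)_{i\in[N]}$ have its law conditional on $G$. Imagine each lane extended indefinitely. A lane entered at time $t$ has made $1+\mathrm{Poisson}(\tau-t)$ transitions by time $\tau$. Call this law $P_t$, and let $P_\varnothing$ be the point mass at $0$.

Given $\omega$ and bits $b,e$, define a law $\pi_i^{be}$ by the following experiment.

- If $b=1$, shutter $i$ receives a contact at time $\theta_{\mathsf{dec},i}$ with probability $1/2$.
- If $e=1$, it receives a contact at time $\theta_{1i}$.
- Draw $v_i$ conditional on $v_i\le t_1$. If there is a contact, the earliest one occurs at $\theta<v_i$, and the shutter's coin succeeds, draw $k_i$ from $P_{\theta+s_i}$. Otherwise put $k_i=0$.

Set
$$M^\omega_{y,z}=\bigotimes_{i=1}^N\big[(1-z)\pi_i^{y_i0}+z\pi_i^{y_i1}\big],\qquad M_{y,z}=\mathbb E_\omega M^\omega_{y,z},$$
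and let $q=\Pr(G)(1-w)^{J+1}=1-O(1/J)$.

*Part 1.* On $G$, every node of the source and collector trees is exposed by time $5t_1$. By (G1), (G2) and (G4), these nodes are all infected, and all relays are vigilant, by time $5t_1+2t_0<\tau$. Thus $X(\tau)$ is the quiet state $k$ whenever all $k_i\le4\tau$. The eraser acts only after $t_1$, when no shutter is susceptible, so it has no effect on $k$.

The event that $G$ holds and all trigger coins fail has probability $q$. Conditional on it, $k$ has law $M_{y,0}$.

For $j\in[J]$, the event that $G$ holds and only the coin of trigger $j$ succeeds has probability at least $qw$. An automorphism of the collector tree, applied to all collectors at once, takes leaf $1$ to leaf $j$. Together with the corresponding permutation of the sources, it preserves (G1) and the law of the latent periods and delays. So, conditional on $G$, the vector $(\theta_{\mathsf{dec},i},\theta_{ji},s_i)_i$ has the law of $\omega$. The coins of the relays $(j,i)$ are independent with parameter $p_j$, and hence $k$ has conditional law $M_{y,p_j}$. These $J+1$ events are disjoint, which proves the first inequality.

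For the second, let $D$ be the delay on the edge leaving the decoy trigger. Let $G'$ be the event $G$ evaluated with an independent copy of $D$. Consider the event that $G'$ holds, $D>t_1$, and the only successful trigger coin is that of $\mathsf{ref}$. Its probability is at least $qwe^{-t_1}$.

On this event the state is again quiet when all $k_i\le4\tau$, and only the reference source reaches the shutters by time $t_1$. Its arrival times, jointly with the $s_i$, have the law that the decoy times have in $\omega$. It contacts each shutter independently with probability $1/4$, whatever $y$ is. Under $\bar M$, the decoy also contacts each shutter independently, with probability $\frac12\cdot\frac12$. So $k$ has conditional law $\bar M$, which proves the second inequality.

*Part 2.* Given $\omega$, the pairs $(y_i,k_i)$ are independent. By (7), each has $y_i=0$ and $k_i\ge1$ with probability at least $p_\star/(4J)$. The probability that none does is at most $e^{-Np_\star/(4J)}=e^{-J/4}$. The probability that $k$ is not quiet is at most $N\Pr(\mathrm{Poisson}(\tau)\ge4\tau)\le Ne^{-\tau}\le1/J$.

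*Part 3.* Fix $\omega$ and a lane $i$, and drop the index $i$. Put $\bar\pi=\frac12(\pi^{00}+\pi^{10})$. Define operators from complex $L^2(\bar\pi)$ to $L^2$ of a uniform bit by
$$(Af)(b)=\pi^{b0}f,\qquad(Cf)(b)=\pi^{b1}f-\pi^{b0}f.$$

We first bound $A$. It is a contraction by Jensen's inequality, and it preserves constants and means. We have $\pi^{00}=P_\varnothing$ and $\pi^{10}(0)\ge1/2$. If $f_0$ has mean zero, the Cauchy–Schwarz inequality gives
$$\|Af_0\|^2=\tfrac14|\pi^{10}f_0-\pi^{00}f_0|^2\le\|f_0\|^2\sum_k\frac{(\pi^{10}(k)-\pi^{00}(k))^2}{2(\pi^{10}(k)+\pi^{00}(k))}\le\tfrac12\|f_0\|^2, \tag{8}$$
since the sum is at most the total variation distance $1-\pi^{10}(0)$.

We next bound $C$, which annihilates constants. Let $t'=\theta_{\mathsf{dec},i}+s_i\le t_0$. We have $\bar\pi\ge P_\varnothing/2$, and (7) gives $\bar\pi\ge P_{t'}/(8J)$. For $0\le t\le t_0$,
$$\sum_{k\geq1}\frac{P_t(k)^2}{P_{t'}(k)}=\exp\frac{(t-t')^2}{\tau-t'}\le e^{t_0/599}\le J.$$
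Each $\pi^{b1}$ is a mixture of $P_\varnothing$ and such laws $P_t$. By convexity, $\sum_k\pi^{b1}(k)^2/\bar\pi(k)\le8J^2$. Hence $\|C\|\le1+\sqrt8\,J\le4J$.

For $|z|\le z_0$, it follows that $\|zC\|\le\rho:=1/(2\sqrt N)\le0.1$. Write $f=\bar f+f_0$, with $\bar f$ constant and $f_0$ of mean zero. Split $(A+zC)f$ into its constant and mean-zero parts. By (8),
$$\|(A+zC)f\|^2\le(|\bar f|+\rho\|f_0\|)^2+(2^{-1/2}+\rho)^2\|f_0\|^2 .$$
Now $2\rho|\bar f|\|f_0\|\le4\rho^2|\bar f|^2+\frac14\|f_0\|^2$, and $\frac14+\rho^2+(2^{-1/2}+\rho)^2\le1$. Therefore
$$\|A+zC\|^2\le1+4\rho^2=1+1/N.$$

The map $f\mapsto(M^\omega_{y,z}f)_y$ is the tensor product of these $N$ operators. Its norm is at most $(1+1/N)^{N/2}<2$, so
$$\mathbb E_y|M^\omega_{y,z}f|^2\le4\Big(\bigotimes_i\bar\pi_i\Big)(f^2).$$
Finally, $\mathbb E_\omega\bigotimes_i\bar\pi_i=\bar M$. Averaging over $\omega$ and applying Jensen's inequality completes the proof. □
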